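\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Nonlinear isometries and the size of syndrome tables for NRT metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firer and Pinheiro measure the complexity of a poset code by the total size of the syndrome tables of its best decomposition under linear isometries. We study how far this can be improved by nonlinear isometries, for the Niederreiter--Rosenbloom--Tsfasman metric with $s$ chains of length $m$ over a fixed finite field. If $s\le 3$ or $m\le 2$, isometric linear codes have the same complexity. If $s\ge4$, $m\ge3$ and $n=sm$ is large enough, there is a linear code with complexity exponential in $n$ which is isometric to a linear code with complexity $O(n)$. The order of this gap is the largest possible.
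\end{abstract}

\section{Introduction}

Among the poset metrics of Brualdi, Graves and Lawrence \cite{BGL}, the \emph{Niederreiter--Rosenbloom--Tsfasman} (NRT) metrics are those given by disjoint chains of equal length. Their isometry groups are large, and a well chosen isometry may turn a code into a direct sum of shorter codes, each with its own syndrome table.

Felix and Firer \cite{FF} used such decompositions for hierarchical posets, and Alves \cite{Alves} gave a standard form for NRT codes. Firer and Pinheiro \cite{FP} defined, for any poset $P$, the least total table size $\cO_P(C)$ of a decomposition of a code $C$, and bounded it by means of two hierarchical posets. They later studied generator matrices that exhibit the decomposition \cite{PF}. All these works use linear isometries. However, any isometry carries a decoder for one code to a decoder for its image, and NRT spaces have many nonlinear isometries \cite{PFA}. The Hamming metric suggests that these should be of no help: by a theorem of Ball and Dixon \cite{BD}, isometric linear codes over a prime field are then linearly equivalent.

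In this work we show that the answer for NRT metrics has a sharp threshold. With at most three chains, or with chains of length at most two, $\cO_P$ is the same for isometric linear codes. With at most three chains and a prime field, such codes are even linearly equivalent. In every other NRT space of sufficiently large length $n$ over $\F_q$, a nonlinear isometry lowers the complexity of some code from $q^{\Omega(n)}$ to $O(n)$, with constants depending only on $q$. We also obtain codes that attain the upper hierarchical bound of \cite{FP} and have an isometric copy within a constant factor of the lower one.

Two earlier ideas should be mentioned. Triangular nonlinear maps which no linear map can replace underlie the examples of Muzychuk \cite{Muz}, Spiga \cite{Spiga} and Somlai \cite{Somlai} on isomorphisms of Cayley graphs, and Lemma~\ref{carry} is an identity of that kind. A change of behaviour between three and four flags also occurs in a different problem, the realizability of tables of intersection dimensions; see Billey and Vakil \cite{BV}.

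\section{NRT metrics and decompositions}

Let $q$ be a power of a prime $p$. The poset $P=P(s,m)$ consists of the $n=sm$ \emph{positions} $(i,a)\in[s]\times[m]$, where $(i,a)\preceq(i,b)$ for $a\le b$. A word $c\in\F_q^n$ has one \emph{block} $c^i\in\F_q^m$ on each chain. Let $\omega(c^i)$ be the largest $a$ with $c^i_a\neq0$, and let $\omega(0)=0$. The NRT metric is given by the weight $\sum_i\omega(c^i)$. If $c^i\ne0$, we call $(i,\omega(c^i))$ a \emph{leading position} of $c$. All codes are linear and nonzero.

\subsection{Isometries and complexity}

A map of $\F_q^n$ is \emph{triangular} if it replaces each entry $c^i_a$ by a function of $c^i_a,\ldots,c^i_m$ which is a permutation in $c^i_a$ when the other arguments are fixed. By \cite{PFA}, the isometries of an NRT space are exactly the compositions of a triangular map and a permutation of the chains. Two codes are \emph{isometric} if an isometry maps one onto the other, and \emph{linearly equivalent} if a linear isometry does so.

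\begin{definition}[\cite{FP}]
A \emph{$P$-decomposition} of $C$ is an expression of a code linearly equivalent to $C$ as a direct sum of codes with disjoint supports. If these have support sizes $n_j$ and dimensions $k_j$, its \emph{complexity} is $\sum_j q^{n_j-k_j}$. The minimum over all $P$-decompositions is $\cO_P(C)$.
\end{definition}

Throughout, ``complexity'' means this number of table entries, and not the running time of an arbitrary decoder.

Permuting the chains does not change $\cO_P$, and translation by a codeword preserves a code. So, when comparing isometric codes, we may assume that the isometry is triangular and fixes $0$. It then preserves the leading positions of every word.

\subsection{Pivots and splittings}

Each chain defines a flag in a code $C$, namely
\[
C^i_a=\{c\in C:\omega(c^i)\le a\},\qquad 0\le a\le m.
\]
An additive map $\phi:C\to C'$ is \emph{filtered} if $\phi(C^i_a)\subseteq (C')^i_a$ for all $i$ and $a$.

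\begin{definition}
A \emph{pivot} of $C$ is a leading position of one of its words. We write $\nu(C)$ for the number of pivots and $\rho(C)=\nu(C)-\dim C$. A \emph{splitting} of $C$ is a direct sum $C=\bigoplus_jC_j$ of codes with pairwise disjoint sets of pivots.
\end{definition}

The quotient $C^i_a/C^i_{a-1}$ has dimension $1$ at a pivot and $0$ elsewhere. Hence the number of pivots on a chain is the dimension of the projection of $C$ on that block, and $\rho(C)\ge0$.

In a splitting, leading entries of different summands cannot cancel. So the projections on the summands are filtered, and the pivots of a sum of summands are the pivots of its terms. Conversely, a filtered linear idempotent acts as $0$ or $1$ on each $C^i_a/C^i_{a-1}$. Its image and kernel therefore form a splitting if both are nonzero.

\begin{lemma}\label{split}
$\cO_P(C)$ is the minimum of $\sum_jq^{\rho(C_j)}$ over all splittings of $C$.
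\end{lemma}

\begin{pf}
Pivots lie in the support, so a $P$-decomposition pulls back to a splitting with $\nu(C_j)\le n_j$. Conversely, fix a splitting and a chain $i$. For each pivot $(i,a)$ of a summand $C_j$, take the $i$-th block of a word of $C_j$ with this leading position. The blocks taken from $C_j$ form a basis of its projection. All the chosen blocks, with the unit vectors at the remaining positions, form a triangular basis of $\F_q^m$. Sending this basis to the canonical one, on every chain, gives a linear isometry after which the support of each $C_j$ is its set of pivots.
\end{pf}

\begin{corollary}\label{log}
If $C$ and $C'$ are isometric, then $\cO_P(C')\ge q\log_q\cO_P(C)$.
\end{corollary}

\begin{pf}
The number $\rho$ is additive over splittings, and $q^r\ge qr$ for integers $r\ge0$. Thus $\cO_P(C')\ge q\rho(C')=q\rho(C)$, while $\cO_P(C)\le q^{\rho(C)}$.
\end{pf}

\section{Complexity under nonlinear isometries}

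We begin with the two cases in which nothing is gained. Then we give two constructions which attain the order of the gap allowed by Corollary~\ref{log}.

\subsection{Chains of length at most two}

\begin{proposition}\label{two}
If $m\le2$, isometric codes have the same complexity.
\end{proposition}

\begin{pf}
Let $m=2$; for $m=1$, omit the top entries in what follows. Let $C'=\bigoplus C'_j$, with disjoint supports $J_j$, and let $C=\Theta(C')$ with $\Theta$ triangular and $\Theta(0)=0$. By symmetry, it suffices to find a $P$-decomposition of $C$ with dimensions $\dim C'_j$ and supports contained in $J_j$.

Write words as $(b,w)$, where $b,w\in\F_q^s$ list the bottom and the top entries. Let $W_j$ be the space of all $w$ supported in $J_j$ which are top parts of words of $C$. Let $B_j$ be the space of words $(b,0)\in C$ supported in $J_j$. Both on top parts and on words $(b,0)$, the map $\Theta$ acts coordinatewise by permutations fixing $0$. So $W_j$ and $B_j$ are in bijection with the image and the kernel of the top projection of $C'_j$, and
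$\dim W_j+\dim B_j=\dim C'_j$.

On chain $i$, the map $\Theta$ sends the blocks with bottom entry $0$ to the blocks $(f_i(t),t)$, for some function $f_i$ with $f_i(0)=0$. For each $w\in W_j$ choose $c(w)\in\Theta(C'_j)$ with top part $w$. Its bottom entries outside $J_j$ are $f_i(w_i)$. The codeword
\[
-\sum_{\zeta\in\F_q^*}\zeta^{-1}c(\zeta w)
\]
has top part $w$, and its bottom entries outside $J_j$ are $\gamma_iw_i$, where $\gamma_i=-\sum_{\zeta\ne0}\zeta^{-1}f_i(\zeta)$. The linear isometry $b_i\mapsto b_i-\gamma_iw_i$ moves the support of this codeword into $J_j$, and it fixes $B_j$. So the image of $C$ contains, for each $j$, a subcode of dimension $\dim C'_j$ supported in $J_j$. These dimensions add up to $\dim C$.
\end{pf}

\subsection{At most three chains}

For longer chains, averaging over scalars no longer gives a linear function. The next lemma provides a substitute when there are only three flags.

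Let $G$ be a finite vector space over $\F_p$, and let $\mathcal F(G)$ be the space of functions $f:G\to\F_p$ with $f(0)=0$. For subspaces $A,B$, put
\[
\mathcal H(A,B)=\{f\in\mathcal F(G): f(x+y)=f(x)+f(y)\text{ for all }x\in A,\ y\in B\}.
\]
A function is \emph{$K$-invariant} if it is constant on the cosets of $K$.

\begin{lemma}\label{retract}
Given three flags in $G$, there is a linear map $\pi$ from $\mathcal F(G)$ to the dual space $G^*$ such that $\pi f=f$ on $K$ whenever $K$ belongs to one of the flags and $f\in\mathcal H(K,G)$.
\end{lemma}

\begin{pf}
Add $0$ and $G$ to each flag. We construct $\pi$ with the following properties:
\begin{itemize}
\item[(i)] $\pi f=f$ on $A\cap B$, if $A$ is in the first flag, $B$ is in the second and $f\in\mathcal H(A,B)$;
\item[(ii)] $\pi f=0$ on $K$, if $K$ is in the third flag and $f$ is $K$-invariant.
\end{itemize}
These suffice. Indeed, (i) gives the lemma for the first two flags and shows that $\pi$ fixes linear forms. For $K$ in the third flag, apply (ii) to $f-\ell$, where $\ell$ is a linear form equal to $f$ on $K$.

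We use induction on $\dim G$, the case $G=0$ being trivial. Let $D$ be the least nonzero member of the third flag. Let $\bar\pi$ be the map for $G/D$ with the images of the three flags. Any two flags have a common adapted basis; take one for the first two. For a basis vector $e$, let $A_e$ and $B_e$ be the least members of these flags containing $e$. Consider the linear functionals
\[
f\mapsto f(e)\ \text{ on }\mathcal H(A_e,B_e),\qquad
f\mapsto(\bar\pi\bar f)(\bar e)\ \text{ on the $D$-invariant functions},
\]
where bars denote passage to $G/D$. If $f$ lies in both domains, then $\bar f\in\mathcal H(\bar A_e,\bar B_e)$, so the two values agree by (i) for $\bar\pi$. Hence the functionals have a common linear extension to $\mathcal F(G)$. We define $(\pi f)(e)$ to be its value at $f$.

Let $f\in\mathcal H(A,B)$. For each basis vector $e\in A\cap B$ we have $f\in\mathcal H(A_e,B_e)$, so $(\pi f)(e)=f(e)$. These vectors span $A\cap B$, on which $f$ is additive. This proves (i). In (ii) we may assume $K\supseteq D$. Then $\pi f$ is the pullback of $\bar\pi\bar f$, which vanishes on $K/D$.
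\end{pf}

\begin{lemma}\label{linearize}
Let $s\le3$ and $C'=\Theta(C)$, with $\Theta$ triangular and $\Theta(0)=0$. For each pivot $(i,a)$ of $C$, there is a filtered semilinear map $C\to C'$ which sends words with leading position $(i,a)$ to words with leading position $(i,a)$.
\end{lemma}

\begin{pf}
Regard the codes as spaces over $\F_p$, and take $\pi$ for the flags of $C$. Call a map $g:C\to C'$ \emph{compatible} if $g(0)=0$ and $x-y\in C^l_b$ implies $g(x)-g(y)\in (C')^l_b$, for all $l,b$. The map $\Theta$ is compatible, and the operators
\[
(\partial_cg)(x)=g(x+c)-g(x)-g(c),\qquad c\in C,
\]
preserve compatibility. They are the usual difference operators modulo constants, so they commute and $\partial_c^p=0$. As $C$ is finite, all sufficiently long products of them vanish.

Put $K=C^i_a$. Choose an $\F_p$-linear form $\lambda$ on $C'$ which vanishes on $(C')^i_{a-1}$ but not on $(C')^i_a$. Then $\lambda\Theta$ is not $K$-invariant. Let $g$ be obtained from $\Theta$ by a longest product of operators $\partial_c$ for which $f=\lambda g$ is not $K$-invariant. Every $\partial_cf$ is $K$-invariant, and hence is zero on $K$. Thus $f\in\mathcal H(K,C)$. Since $f$ is not $K$-invariant, it is not identically zero on $K$.

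Define an additive map $\psi:C\to C'$ by $\lambda'\psi=\pi(\lambda'g)$ for all $\F_p$-linear forms $\lambda'$ on $C'$. If $\lambda'$ vanishes on $(C')^l_b$, then $\lambda'g$ is $C^l_b$-invariant, so $\lambda'\psi$ vanishes on $C^l_b$ by Lemma~\ref{retract}. Hence $\psi$ is filtered. The same lemma gives $\lambda\psi=f$ on $K$, so $\psi(K)\not\subseteq (C')^i_{a-1}$.

For each automorphism $\sigma$ of $\F_q$, the map
\[
\psi_\sigma(c)=-\sum_{\zeta\in\F_q^*}\sigma(\zeta)^{-1}\psi(\zeta c)
\]
is filtered and $\sigma$-semilinear. The vectors $\psi_\sigma(c)$ are the coefficients of the linearized polynomial $\zeta\mapsto\psi(\zeta c)$, so $\psi=\sum_\sigma\psi_\sigma$. Therefore some $\psi_\sigma$ induces a nonzero map from $C^i_a/C^i_{a-1}$ to $(C')^i_a/(C')^i_{a-1}$. Both quotients have dimension one over $\F_q$, so the induced map is bijective.
\end{pf}

\begin{theorem}\label{three}
If $s\le3$, isometric codes have the same complexity. If moreover $q$ is prime, they are linearly equivalent.
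\end{theorem}

\begin{pf}
Let $C'=\Theta(C)$ as above. Take any splittings $\bigoplus C_j$ and $\bigoplus C'_l$ whose summands cannot be split further. A filtered semilinear endomorphism of such a summand is nilpotent or bijective, because some power of it is a linear idempotent.

Suppose that $C_j$ and $C'_l$ share a pivot. Apply Lemma~\ref{linearize} to $\Theta$ and $\Theta^{-1}$, and compose with inclusions and projections. We get filtered semilinear maps $C_j\to C'_l$ and $C'_l\to C_j$ which preserve that leading position. Neither composite is nilpotent, so both maps are bijective. By counting, they map each member of each flag onto the corresponding one. In particular, $C_j$ and $C'_l$ have the same dimension and the same pivots.

Since $C$ and $C'$ have the same pivots, this matches their summands bijectively. Every splitting is obtained by grouping the summands of a splitting of the above kind, so Lemma~\ref{split} gives $\cO_P(C)=\cO_P(C')$.

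If $q$ is prime, the sum of the maps $C_j\to C'_l$ is a linear bijection $C\to C'$ preserving the weight of every block. On each chain it induces a weight-preserving isomorphism between the projections of the two codes. We extend this to an invertible triangular matrix by fixing the unit vectors at the positions which are not pivots.
\end{pf}

\subsection{Chains of length at least three}

Let $N=2p+3$, and let $\mathcal R\subset\F_q^3$ consist of the $N$ vectors
\[
A_t=(1,0,t),\quad B_t=(1,1,t)\quad(t\in\F_p),\qquad X=(0,1,0),\quad Y=(0,1,1),\quad Z=(0,0,1).
\]
This is the Reid geometry of matroid theory. It contains the canonical basis and $(1,1,1)$, so a linear map having all its members as eigenvectors is a scalar.

Let $\A$ be the Galois ring of characteristic $p^2$ with $\A/p\A=\F_q$; for $q=p$ it is $\mathbb Z/p^2\mathbb Z$. Fix a lift $[x]\in\A$ of each $x\in\F_q$, with $[0]=0$. Multiplication by $p$ identifies $\F_q$ with $p\A$.

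\begin{lemma}\label{carry}
There are a linear map $M$ of $\F_q^3$ with trace $1$, and functions $f_u:\F_q^3\to\F_q$ for $u\in\mathcal R$, such that $f_u(w)$ depends only on $w$ modulo $\F_qu$ and
\[
\sum_{u\in\mathcal R}f_u(w)\,u=Mw.
\]
\end{lemma}

\begin{pf}
For $w=(x,y,z)$ and $t\in\F_p$, put $\ell_t=z-tx$ and $\ell'_t=z-tx-y$. Let $\Lambda=\sum_t[\ell_t]$, $\Lambda'=\sum_t[\ell'_t]$ and $\theta=\binom p2$. Define
\begin{gather*}
pf_{A_t}=[\ell'_t]+[y]-[\ell_t],\qquad
pf_{B_t}=[\ell_t]+[x-y]-[\ell'_{t-1}],\\
pf_X=-\Lambda-\theta[x],\qquad pf_Y=\Lambda'+\theta[x],\qquad
pf_Z=-\theta\,([x]+[y]+[x-y]).
\end{gather*}
Each right-hand side is zero modulo $p$, and involves only linear forms which vanish at the corresponding vector of $\mathcal R$. The three coordinates of $p\sum_uf_u(w)u$ are
\begin{align*}
\textstyle\sum_t(pf_{A_t}+pf_{B_t})&=p[y]+p[x-y]=p[x],\\
\textstyle\sum_tpf_{B_t}+pf_X+pf_Y&=p[x-y],\\
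\textstyle\sum_{t=0}^{p-1}t\,(pf_{A_t}+pf_{B_t})+pf_Y+pf_Z
&=\textstyle\sum_{t=0}^{p-1}t\,([\ell'_t]-[\ell'_{t-1}])+\Lambda'=p[\ell'_{p-1}].
\end{align*}
Thus $Mw=(x,\ x-y,\ x-y+z)$, and $M$ has trace $1$.
\end{pf}

If the functions $f_u$ were linear, each map $w\mapsto f_u(w)u$ would have trace $f_u(u)=0$. This is the obstruction behind the next theorem.

\begin{theorem}\label{explicit}
Let $m\ge3$ be odd and $s\ge N$. There is an $[n,k]_q$ code $C$, with $k<n/2$, all of whose $P$-decompositions have one component with full support, and there is a code $C'$ isometric to $C$, such that
\[
\cO_P(C)=q^{n-k}\qquad\text{and}\qquad\cO_P(C')\le q^{4N}n.
\]
\end{theorem}

\begin{pf}
Write $m=2\mu+1$. Divide the chains into $g=\lfloor s/N\rfloor$ groups, each having between $N$ and $2N-1$ chains. Label chain $i$ by a vector $u_i\in\mathcal R$, so that each group has $N$ \emph{principal} chains with distinct labels.

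Take $r=g\mu$ variable vectors $w_1,\ldots,w_r\in\F_q^3$ and assign $\mu$ of them to each group. The block on chain $i$ has a bottom entry $b_i$. Above it, each $w_j$ of its group occupies two consecutive positions, holding the coordinates of $w_j$ in a fixed basis of $\F_q^3/\F_qu_i$. The indices $j$ increase along the chain, except on one chain of each group, where they decrease. The codes consist of the words of this form satisfying
\[
C':\ \sum_ib_iu_i=0,\qquad\qquad C:\ \sum_ib_iu_i=\sum_jMw_j.
\]
We have $k=3r+s-3$. Since $g\le s/7$ and $\mu\ge m/3$,
\[
n-k=2\mu s-3g\mu+3>\tfrac{11}{21}n.
\]

On each principal chain $i$, add to $b_i$ the sum of the values $f_{u_i}(w_j)$ over the $w_j$ of its group. These values depend only on the entries above $b_i$, so this is an isometry. By Lemma~\ref{carry} it maps $C'$ onto $C$. The code $C'$ is a direct sum, with disjoint supports, of an $[s,s-3]$ code and $r$ codes of length less than $4N$. This gives the bound on $\cO_P(C')$.

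Every position is a pivot of $C$, because the $w_j$ are arbitrary and each $u_i$ lies in the span of the other labels. It remains to show that a filtered linear idempotent $\phi$ of $C$ is $0$ or the identity.

The subcode $D=\bigcap_iC^i_1$ consists of the words with all $w_j=0$, and it is preserved by $\phi$. Hence $\phi$ replaces $w_j$ by $\sum_l\Phi_{jl}w_l$, for some linear maps $\Phi_{jl}$ of $\F_q^3$. A codeword with $w_l=u_i$ and the other vectors zero lies in $C^i_1$. Letting $i$ run over the group of $w_j$, we see that every member of $\mathcal R$ is an eigenvector of $\Phi_{jl}$. So $\Phi_{jl}$ is a scalar. If $l\ne j$, there is a chain $i$ in this group on which $w_l$ is absent or lies below $w_j$. The image of $\Phi_{jl}$ is then contained in $\F_qu_i$, so $\Phi_{jl}=0$. Write $\Phi_{jj}=\alpha_j$.

Since $\phi$ preserves $C^i_0$, the new bottom entry on chain $i$ is a linear function of the old block, say
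\[
\beta_ib_i+\sum_j\gamma_{ij}(w_j),
\]
where the $\gamma_{ij}$ are linear forms with $\gamma_{ij}(u_i)=0$. As $\phi(D)\subseteq D$, the assignment $u_i\mapsto\beta_iu_i$ respects all linear relations among the labels. It extends to a linear map, so all $\beta_i$ equal one scalar $\beta$. The equation of $C$ now gives
\[
\beta Mw+\sum_i\gamma_{ij}(w)u_i=\alpha_jMw\qquad\text{for all }w\in\F_q^3\text{ and all }j.
\]
Taking traces, we get $\alpha_j=\beta$. Thus $\phi-\beta$ maps $C$ into $D$ and vanishes on $D$. So the idempotent $\phi$ has a single eigenvalue, and is $0$ or the identity.
\end{pf}

\begin{example}
For $q=2$, the set $\mathcal R$ consists of the seven nonzero vectors of $\F_2^3$. We may take $f_u(w)=1$ for $w\notin\{0,u\}$ and $f_u(w)=0$ otherwise. Then $M$ is the identity, whose trace is $1$. With $m=3$ and $s=7g$, we get a $[21g,10g-3]_2$ code of complexity $2^{11g+3}$. Applying
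\[
(b,\xi,\eta)\mapsto(b+\xi+\eta+\xi\eta,\ \xi,\ \eta)
\]
to every block turns it into a linear code of complexity at most $2^{11}g+8$.
\end{example}

\begin{remark}
For $N\le L\le s$, the same proof works with groups of $L$ to $2L-1$ chains. It gives $k/n<1/m+3/(2L)$ and $\cO_P(C')\le q^{4L}n$. So, for each fixed $\epsilon>0$, there are families in which the complexity drops from at least $q^{(1-\epsilon)n}$ to $O(n)$.
\end{remark}

\subsection{At least four chains}

Theorem~\ref{explicit} uses one chain for each vector of $\mathcal R$. To manage with four chains in every characteristic, we encode $\mathcal R$ in a module over a polynomial ring in four variables. We need the classical fact that this configuration forces $p=0$.

\begin{lemma}\label{nolift}
The vectors $u\in\mathcal R$ have no lifts $\tilde u\in\A^3$ such that every linearly dependent triple lifts to a triple with determinant zero.
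\end{lemma}

\begin{pf}
Suppose they do. We may change the basis and multiply the lifts by units. Take $\tilde A_0,\tilde X,\tilde Z$ as a basis. By the triples $(A_0,X,B_0)$ and $(X,Z,Y)$, we may rescale so that $\tilde B_0=(1,1,0)$ and $\tilde Y=(0,1,1)$. By $(A_0,Z,A_t)$ and $(B_0,Z,B_t)$, we may assume $\tilde A_t=(1,0,\alpha_t)$ and $\tilde B_t=(1,1,\beta_t)$. The triples $(A_t,B_t,X)$ and $(A_t,B_{t+1},Y)$ give $\beta_t=\alpha_t$ and $\beta_{t+1}=\alpha_t+1$. Summing over $t\in\F_p$ yields $p=0$ in $\A$, a contradiction.
\end{pf}

In what follows, each coordinate $e$ has a \emph{degree} $\deg e\in\mathbb Z^4$, and degrees are compared componentwise. For a vector $w$, let $\deg_iw$ be the largest $i$-th component of the degree of a coordinate in its support, with $\deg_i0=-\infty$.

\begin{lemma}\label{bockstein}
There are finite sets of coordinates $E,E'$ with degrees, subspaces $W\subseteq\F_q^E$ and $V_0\subseteq V=\F_q^{E'}$, and a map $\kappa:\F_q^E\to V$ with $\kappa(0)=0$, such that:
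\begin{itemize}
\item[(a)] the coordinate $e'$ of $\kappa(w)$ depends only on the coordinates $e$ of $w$ with $\deg e\ge\deg e'$;
\item[(b)] the map $w\mapsto\kappa(w)+V_0$ is linear on $W$;
\item[(c)] no linear map $g:W\to V$ satisfies $g(w)-\kappa(w)\in V_0$ and $\deg_ig(w)\le\deg_iw$ for all $w\in W$ and $i\in[4]$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $S=\F_q[x_1,x_2,x_3,x_4]$, graded by $\mathbb Z^4$. Number the vectors of $\mathcal R$ as $u_1,\ldots,u_N$, and the planes spanned by two of them as $\Pi_1,\ldots,\Pi_{N'}$. Put $v^*=(N,-1,N',-1)$. For $v\le v^*$ let
\[
T_v=\operatorname{span}\{u_i: u_i\in\Pi_j\text{ and }(i,-i,j,-j)\le v\text{ for some }j\},
\]
and let $T_v=0$ for the other $v$. The variables act by inclusions, or by zero when the target degree is not at most $v^*$. This makes $T=\bigoplus T_v$ a graded $S$-module of finite length, with $T_{v^*}=\F_q^3$. Since $S$ has depth four at the origin,
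\begin{equation}\label{ext}
\operatorname{Ext}^j_S(T,S)=0\qquad\text{for }j<4;
\end{equation}
see \cite[Section 1.2]{BH}. Take a resolution by finitely generated graded free modules
\[
\cdots\to F_3\xrightarrow{d_3}F_2\xrightarrow{d_2}F_1\xrightarrow{d_1}F_0\to T\to0.
\]

Setting the variables equal to $1$, we identify a degree-preserving map of graded free modules with a scalar matrix whose $(e',e)$ entry vanishes unless $\deg e'\le\deg e$. Let $E$ and $E'$ be homogeneous bases of $F_2$ and $F_1$. Let $W$ and $V_0$ be the kernel and the image of the scalar matrix $d_2$. Lift $d_1,d_2$ entrywise to matrices $\tilde d_1,\tilde d_2$ over $\A$, lifting zeros to zeros. Define $\kappa$ by
\[
p\,\kappa(w)=\tilde d_2[w]
\]
in the coordinates where the right-hand side lies in $p\A$, and by zero in the others. On $W$ this is the usual formula for the Bockstein map. Property (a) follows from the zero pattern of $\tilde d_2$. For $w\in W$, all coordinates of $\tilde d_2[w]$ lie in $p\A$, and another lift of $w$ changes $\kappa(w)$ by an element of $V_0$. A linear combination of lifts is a lift of the corresponding combination, so (b) holds.

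Suppose that $g$ is as in (c). The part of degree $v$ of the module $\ker d_2$ consists of the $w\in W$ with $\deg_iw\le v_i$ for all $i$. So $g$ defines a degree-preserving homomorphism $\ker d_2\to F_1$. By (\ref{ext}) with $j=3$, it extends to a degree-preserving map $\hat g:F_2\to F_1$. Put $d_2'=\tilde d_2-p\hat g$, and write $\tilde d_1d_2'=p\eta$ with $\eta:F_2\to F_0$. For $w\in W$ we have
\[
\eta(w)=d_1(\kappa(w)-g(w))=0.
\]
By (\ref{ext}) with $j=2$, we get $\eta=\eta'd_2$ for a degree-preserving map $\eta':F_1\to F_0$. Then $d_1'=\tilde d_1-p\eta'$ satisfies $d_1'd_2'=0$.

Let $\tilde T$ be the cokernel of $d_1'$ over $\A[x_1,x_2,x_3,x_4]$, so that $\tilde T/p\tilde T=T$. Every element of $\tilde T$ killed by $p$ is a multiple of $p$. Indeed, if $py=d_1'z$, exactness modulo $p$ gives $z=d_2'z'+pz''$. Hence $py=pd_1'z''$, and $y\equiv d_1'z''$ modulo $p$. A finite $\A$-module is a sum of copies of $\A$ and $\A/p\A$, so it follows that $\tilde T_{v^*}\cong\A^3$.

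For $v\le v^*$, let $Q_v$ be the image of $\tilde T_v$ in $\tilde T_{v^*}$. We now use Nakayama's lemma. As $T_{(i,-i,N',-1)}=\F_qu_i$, the module $Q_{(i,-i,N',-1)}$ is generated by a lift $\tilde u_i$ of $u_i$. As $T_{(N,-1,j,-j)}=\Pi_j$, the module $Q_{(N,-1,j,-j)}$ has two generators. If $u_i\in\Pi_j$, then $T_{(i,-i,j,-j)}$ maps onto $T_{(i,-i,N',-1)}$, so
\[
\tilde u_i\in Q_{(i,-i,j,-j)}\subseteq Q_{(N,-1,j,-j)}.
\]
Thus the lifts of any three vectors in one plane have determinant zero, contradicting Lemma~\ref{nolift}.
\end{pf}

\begin{theorem}\label{four}
There are positive constants $\gamma_0,K_0,m_0$, depending only on $q$, such that for $s\ge4$ and $m\ge m_0$ there are isometric codes with
\[
\cO_P(C)\ge q^{\gamma_0m}\qquad\text{and}\qquad\cO_P(C')\le K_0m.
\]
\end{theorem}

\begin{pf}
Take the objects of Lemma~\ref{bockstein}. By (a) and $\kappa(0)=0$, we have $\deg_i\kappa(w)\le\deg_iw$. Let
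\[
H=V^4/\{(v,v,v,v):v\in V_0\},
\]
with classes written in angle brackets. By (b), the map $M:W\to H$ given by $Mw=\langle\kappa(w),\kappa(w),\kappa(w),\kappa(w)\rangle$ is linear. Put $\delta=4(\dim V+\dim H)$ and $r=\lfloor(m-\delta)/|E|\rfloor$.

Our words are formed from vectors $w_1,\ldots,w_r\in W$, $v^1,\ldots,v^4\in V$ and $h^1,\ldots,h^4\in H$. For $i\le4$, chain $i$ holds all the coordinates of $v^i,w_1,\ldots,w_r$, arranged upwards by the $i$-th component of their degrees. Ties are arranged upwards in the order $v^i,w_1,\ldots,w_r$, except on chain $2$, where the order is $v^2,w_r,\ldots,w_1$. The coordinates of $h^i$ lie above all these. All remaining entries are zero. The codes are defined by
\[
C':\ \langle v^1,\ldots,v^4\rangle+\sum_ih^i=0,\qquad\qquad
C:\ \langle v^1,\ldots,v^4\rangle+\sum_ih^i=\sum_jMw_j.
\]
On each chain $i\le4$, add $\sum_j\kappa(w_j)$ to $v^i$, computing it from the entries of that chain. By (a) this is a triangular map, and it sends $C'$ onto $C$. Let $I$ be the set of the $\delta$ positions occupied by the $v^i$ and the $h^i$. The code $C'$ has one component for each $w_j$ and one supported in $I$, so $\cO_P(C')\le rq^{4|E|}+q^\delta$.

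Take any splitting of $C$, and call a summand \emph{marked} if it has a pivot in $I$. There are at most $\delta$ marked summands. We claim that, for each $j$, some position of $w_j$ is a pivot of a marked summand.

Suppose this fails for $j$. Let $\varepsilon$ be the projection on the sum of the unmarked summands, and let $D\subseteq C$ be the subcode where all $w_l=0$. Since $h^1$ can balance any choice of $v^i,h^i$ on another chain, $D$ is spanned by words occupying at most two chains. Hence $D=\sum_{i\le4}C^i_0$, and $\varepsilon(D)\subseteq D$. The image of $\varepsilon$ has no pivot in $I$, so $\varepsilon(D)=0$.

For $w\in W$, let $c(w)$ be the codeword with $w_j=w$, all $v^i=\kappa(w)$, and the other vectors zero. It is linear in $w$ modulo $D$, so $\varepsilon c(w)$ is linear in $w$. Denote the $w_l$-part of $\varepsilon c(w)$ by $\phi_l(w)$, and its $v^i$-part by $g^i(w)$. As $\varepsilon$ is filtered, the $h^i$-parts are zero, and
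\[
\deg_ig^i(w)\le\deg_iw,\qquad\deg_i\phi_l(w)\le\deg_iw.
\]

Let $\mathcal E$ be the finite algebra of endomorphisms of $W$ which raise none of the four degrees. For each $i$, its members which strictly lower $\deg_i$ on nonzero vectors form a nilpotent two-sided ideal, so they lie in the radical of $\mathcal E$. By the arrangement of ties, $\phi_l$ strictly lowers $\deg_1$ if $l>j$, and strictly lowers $\deg_2$ if $l<j$.

For $w\ne0$, the leading position of $c(w)$ on chain $1$ is a position of $w_j$. The word $c(w)-\varepsilon c(w)$ vanishes above this position. It also vanishes at this position, which is not a pivot of a marked summand. So $\phi_j(w)\ne0$. Thus $\phi_j$ is a unit of $\mathcal E$. The other $\phi_l$ lie in the radical, so $\phi=\sum_l\phi_l$ is a unit too.

The equation of $C$ for $\varepsilon c(w)$ reads $\langle g^1(w),\ldots,g^4(w)\rangle=M\phi(w)$. This means that $g^1=g^2=g^3=g^4$ and $g^1(w)-\kappa(\phi(w))\in V_0$. Then $g^1\phi^{-1}$ contradicts (c), and the claim is proved.

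By the claim, some marked summand has $\nu\ge r/\delta$ pivots. One of the first four chains contains at most $\nu/4$ of them, and the kernel of the projection on that chain lies in $D$. So this summand has dimension at most $\nu/4+\delta$. Lemma~\ref{split} gives
\[
\cO_P(C)\ge q^{3r/(4\delta)-\delta}.
\]
Since $\delta$ and $|E|$ depend only on $q$, the theorem follows.
\end{pf}

\subsection{The threshold and the hierarchical bounds}

The four cases together give the following.

\begin{theorem}\label{main}
For each $q$ there are positive constants $\gamma,K,n_0$ such that, for $P=P(s,m)$ and $n=sm$:
\begin{itemize}
\item if $s\le3$ or $m\le2$, any two isometric linear codes satisfy $\cO_P(C)=\cO_P(C')$;
\item if $s\ge4$, $m\ge3$ and $n\ge n_0$, there are isometric linear codes with $\cO_P(C)\ge q^{\gamma n}$ and $\cO_P(C')\le Kn$.
\end{itemize}
\end{theorem}

\begin{pf}
The first part is Proposition~\ref{two} and Theorem~\ref{three}. If $s\ge N$, use Theorem~\ref{explicit}. For even $m$, apply it to $m-1$ and append a zero to every block; by Lemma~\ref{split} this does not change the complexities. If $4\le s<N$, then $m>n/N$ and Theorem~\ref{four} applies.
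\end{pf}

The hierarchical bounds of \cite{FP} are
\[
\cO_{P^+}(C)\le\cO_P(C)\le\cO_{P^-}(C).
\]
For $P=P(s,m)$ with $s\ge2$, the poset $P^-$ is the anti-chain, and $P^+$ is the hierarchical poset with $m$ levels of size $s$. A single isometry class can reach both ends, up to a constant factor.

\begin{corollary}
For $m=3$ and $s\ge N$, the codes of Theorem~\ref{explicit} satisfy
\[
\cO_P(C)=\cO_{P^-}(C)=q^{n-k}\qquad\text{and}\qquad\cO_P(C')\le3q^{4N}\,\cO_{P^+}(C).
\]
\end{corollary}

\begin{pf}
The equalities hold because $\cO_{P^-}(C)\le q^{n-k}$. The projection of $C$ on the top level has full support and dimension at most $3g$. A linear $P^+$-isometry only permutes and rescales the top entries. Hence every $P^+$-decomposition has $\sum_j(n_j-k_j)\ge s-3g\ge4s/7$, and so has complexity at least $4qs/7>n/3$.
\end{pf}

In particular, consider any lower bound for $\cO_P$ which takes the same value on isometric codes, such as one computed from the weight distribution and the packing and covering radii. At the code $C$ it exceeds $\cO_{P^+}(C)$ by at most a constant factor, although the true complexity is $\cO_{P^-}(C)$.

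\section{Conclusion}

For NRT metrics with at most three chains, or with chains of length at most two, the complexity $\cO_P$ of \cite{FP} cannot be lowered by passing to an isometric linear code. In all other NRT spaces of large length, it can drop from exponential to linear, and Corollary~\ref{log} excludes a drop of larger order. For each $q$, Theorem~\ref{main} leaves out finitely many pairs $(s,m)$, and we have not optimized its constants. We also do not know the corresponding classification for posets outside the NRT family.

\end{document}
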